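# The Limits of Conjugate Loss Design: Convexity in the Prediction Forces Nearly Quadratic Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate learning theory builds a Fenchel–Young loss from a convex set of feasible targets. It requires the loss to be convex in the prediction, and it bounds the risk from below by the squared prediction error. On the probability simplex, cross entropy does much better at boundary targets, where it grows linearly. We ask how far the exponent 2 can be lowered on other sets. We construct a convex body in $\mathbb R^d$ on which every such loss is $O(t^{2-A\ln d/d})$ at depth $t$ from some extreme target, where $A$ is an absolute constant. Hence no exponent below 2 is available for all prior sets, however the loss is chosen or scaled. For polytopes we determine the price of an improvement. On a symmetric polytope with $N$ facets, exponent $\beta\in[1,2]$ is attainable with generalized entropy at most $2d^{\beta-1}N^{2-\beta}$, and the $\ell_1$ ball requires $\Omega(N^{2-\beta})$. Both obstructions disappear when convexity in the prediction is dropped.

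## 1. Introduction

In the conjugate learning theory of Qi [1], prior knowledge is a convex set $C$ containing the targets. A generating function $\Phi$ on $C$ determines both the output layer and the loss. Two axioms single out the acceptable losses: properness and strict convexity in the prediction [1, §3.3.3]. The theory then compares the risk with the squared prediction error [1, §3.4.1]. This comparison links risk to gradient energy in its trainability bounds [1, §4.1].

### 1.1 The cross entropy puzzle

For the main example of the theory, the quadratic lower bound is far from tight. If the target is a one-hot vector $e_i$ and the prediction is $x$, then

$$-\ln x_i\ \ge\ 1-x_i\ =\ \tfrac12|e_i-x|_1 .$$

A cross entropy of $\epsilon$ therefore certifies an error of order $\epsilon$, whereas a squared loss of $\epsilon$ certifies only $\sqrt\epsilon$.

Can a good choice of $\Phi$ recover this gain, or any power of it, on an arbitrary set $C$?

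### 1.2 Toward a quantitative answer

At an interior target, every smooth loss is at most quadratic, so the question concerns boundary targets. We ask only that the loss dominate the $\beta$-th power of the prediction's distance to the boundary. This is weaker than dominating the $\beta$-th power of the prediction error, so our impossibility results cover that requirement too.

We measure the scale of a loss by its largest generalized entropy. This is a lower bound on the maximum loss $\gamma_\Phi(\theta)$ that governs the generalization bounds of [1, §5].

### 1.3 Main contributions

1. We determine the price of every exponent $\beta\in[1,2]$ on the $\ell_1$ ball. It is $2^{(2-\beta)d}$ up to a factor $O(d)$. Up to that factor, no symmetric polytope of the same dimension with as many facets is worse. (Section 4)
2. We construct a body in $\mathbb R^d$ on which no exponent below $2-O(\ln d/d)$ is attainable at any price. Thus 2 is the best exponent that holds for all prior sets. (Section 5)

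### 1.4 Paper organization

Section 2 gives notation and two lemmas. Section 3 defines order and price. Sections 4 and 5 state the results, and Section 6 discusses earlier work. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notation

- $C\subset\mathbb R^d$ is compact and convex, with nonempty interior $U$. We take it to be the convex hull of the target set $\mathcal Y$. Targets are written $y$ and predictions $x$. Features play no role.
- $|u|_1$ is the $\ell_1$ norm. If $C$ is symmetric about $o$, then $|\cdot|_C$ is the norm with unit ball $C-o$, and $\delta(x)=1-|x-o|_C$ is the *depth* of $x$.
- $\Phi$ is convex and differentiable on $U$. It is extended to $\partial C$ by radial limits and equals $+\infty$ outside $C$. We put
$$\ell_y(x)=\langle\nabla\Phi(x),x-y\rangle-\Phi(x),\qquad B_\Phi(y,x)=\Phi(y)+\ell_y(x).$$
For the model output $\nu=\nabla\Phi(x)$, the Fenchel–Young loss $d_\Phi(y,\nu)=\Phi(y)+\Phi^*(\nu)-\langle y,\nu\rangle$ equals $B_\Phi(y,x)$.
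- The *capacity* of $\Phi$ is its largest generalized entropy over random targets $Y\in C$:
$$\mathcal E=\mathcal E(\Phi)=\sup_Y\,\bigl(\mathbb E\,\Phi(Y)-\Phi(\mathbb EY)\bigr).$$
- We write $H(x)=\nabla^2\Phi(x)$ and $\|u\|_x^2=u^\top H(x)u$.

**Definition 1 (Admissibility).** $\Phi$ is *admissible* if $\ell_y$ is convex on $U$ for every $y\in C$.

Since $\ell_y$ is affine in $y$, it is enough to require this for $y\in\mathcal Y$. We do not ask for strict convexity, so our lower bounds cover the losses allowed in [1]. Admissibility is preserved by nonnegative combinations. It is also preserved by composition with an affine map that sends another body into $C$ and its interior into $U$.

### 2.2 Supporting lemmas

**Lemma 1 (Curvature Comparison).** *An admissible $\Phi$ is $C^2$ on $U$, its Hessian is locally Lipschitz, and $\nabla\ell_y(x)=H(x)(x-y)$. For $x\in U$, $y\in C$ and $0\le s<1$,*

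$$H(x+s(y-x))\preceq \frac{H(x)}{1-s},\tag{1}$$

$$B_\Phi(y,x)\le\|y-x\|_x^2,\tag{2}$$

$$\|u\|_x^2\le3\mathcal E\quad\text{whenever }x\pm u\in C.\tag{3}$$

*At almost every $x$, for all $y\in C$ and all $u$,*

$$D^3\Phi(x)[y-x,u,u]\le\|u\|_x^2.\tag{4}$$

For smooth functions, (4) is the criterion of Bauschke and Borwein [2]. We include a proof so that no extra smoothness is assumed.

**Lemma 2 (Transverse Curvature).** *If $\Phi$ is admissible, $x\in U$ and $x+e\pm u\in C$, then*

$$\|u\|_x\le\|e\|_x+8\sqrt{\mathcal E}.$$

The error term does not depend on how close $x$ is to the boundary. The proofs are in Appendices A.1 and A.2.

## 3. Key quantities for analysis

### 3.1 Order and price

**Definition 2.** Let $C$ be symmetric and $1\le\beta\le2$. We say that $\Phi$ has *order* $\beta$ if

$$B_\Phi(y,x)\ge\delta(x)^\beta\qquad\text{for all }y\in\partial C,\ x\in U.$$

The *price* $\Gamma_\beta(C)$ is the infimum of $\mathcal E(\Phi)$ over admissible $\Phi$ of order $\beta$. It is infinite if there is no such function.

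For every output $\nu$,

$$\mathbb E\,d_\Phi(Y,\nu)=\mathbb E\,\Phi(Y)-\Phi(\mathbb EY)+d_\Phi(\mathbb EY,\nu).$$

Since $d_\Phi(\cdot,\nu)$ is nonnegative and convex, it follows that

$$\mathcal E(\Phi)\le\sup_{y\in\mathcal Y}d_\Phi(y,\nu).\tag{5}$$

Thus every model that uses an admissible loss of order $\beta$ has maximum loss $\gamma_\Phi(\theta)\ge\Gamma_\beta(C)$.

### 3.2 Order one without the convexity axiom

Order 1 is cheap if admissibility is dropped. On the $\ell_1$ ball, let $\Phi^*(\nu)=\ln\sum_i(e^{\nu_i}+e^{-\nu_i})$. The prediction $x$ is then the mean of a softmax distribution $\pi$ on the $2d$ vertices. The loss is $D_{\rm KL}(q\|\pi)$, where $q$ is the maximum-entropy distribution with mean $y$.

If $y$ lies on a facet, then $q$ is supported on that facet, whose $\pi$-mass is at most $1-\delta(x)/2$. The loss is therefore at least $\delta(x)/2$. So $2\Phi$ has order 1 and capacity at most $2\ln(2d)$.

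On any body symmetric about the origin, take $\Phi(x)=\chi(|x|_C)$ with $\chi(r)=(1-r)\ln(1-r)+r$. This function need not be differentiable, but its values lie in $[0,1]$. For $y\in\partial C$, $\nu\in\partial\Phi(x)$ and $r=|x|_C$,

$$d_\Phi(y,\nu)\ge\chi(1)-\chi(r)-\chi'(r)(1-r)=\delta(x).$$

## 4. The price of improvement on polytopes

**Theorem 3 (Price of an Exponent).** *Let $1\le\beta\le2$.*

1. *Every symmetric polytope $C\subset\mathbb R^d$ with $N$ facets satisfies $\Gamma_\beta(C)\le2d^{\beta-1}N^{2-\beta}$.*
2. *Let $\Phi$ be admissible on the $\ell_1$ ball $B_1^d$. For every $0<\delta\le1/2$ there is a boundary point $y$ with*
$$B_\Phi\bigl(y,(1-\delta)y\bigr)\le\mathcal E(\Phi)\bigl(9800\,\delta^2+48\cdot2^{-d}\delta\bigr).$$

*Consequently,*

$$10^{-4}\,2^{(2-\beta)d}\ \le\ \Gamma_\beta(B_1^d)\ \le\ 2d^{\beta-1}\,2^{(2-\beta)d}.$$

The proof is in Appendix A.3.

The upper bound adds one entropy term per facet to a quadratic. The lower bound shows that this simple construction has the optimal exponential rate for every $\beta$. At every depth down to $2^{-d}$, each admissible loss of unit capacity is, at some target, at most a constant times the squared $\ell_1$ error.

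Restriction to a central section preserves order and does not increase capacity. The lower bound therefore also holds for the nuclear-norm ball of $d\times d$ matrices, whose diagonal section is $B_1^d$.

## 5. Fundamental limits on general prior sets

### 5.1 A prior set on which every loss is nearly quadratic

On a polytope, a sufficiently large capacity buys any order. On general bodies it does not.

**Theorem 4 (Optimality of the Quadratic Exponent).** *There is an absolute constant $A$ such that, for all sufficiently large $d$, there are a symmetric convex body $C_d\subset\mathbb R^d$, a vector $e$ and a constant $K_d$ with the following property. For every admissible $\Phi$ on $C_d$, some extreme point $p$ satisfies $p+e\in\operatorname{int}C_d$ and*

$$B_\Phi(p,p+te)\le K_d\,\mathcal E(\Phi)\,t^{\,2-A\ln d/d}\qquad(0<t\le1).$$

*In particular, $\Gamma_\beta(C_d)=\infty$ for every $\beta<2-A\ln d/d$.*

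The proof is in Appendix A.5.

Being extreme, $p$ is an actual target in $\mathcal Y$. The same $p$ works at all scales, and the predictions approach it from an interior direction. For these predictions, a risk of $\epsilon$ is compatible with an error of order $\epsilon^{1/2+O(\ln d/d)}$. Hence the squared error in the lower risk bound of [1] cannot be replaced by a smaller power for all prior sets, even by redesigning the loss for each set.

### 5.2 Controlling curvature across scales

The construction repeats one polytope at infinitely many scales. Fix $R=1000$ and integers $m,k\ge1$.Split the coordinates of $z\in\mathbb R^{2mk}$ into blocks $I_1,\dots,I_k$ of size $2m$. Put $c_i=R^{-j}/m$ for $i\in I_j$, and $\tau=R^{-k-1}$. Define

$$G(z)=\sum_i\bigl(|z_i|+14(|z_i|-c_i)_+\bigr),\qquad D=\{(z,v):G(z)\le v\le2\}.$$

Let $e=(0,1)$ be the vertical unit vector. For $\varepsilon\in\{-1,0,1\}^{2mk}$, consider the vertex

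$$p_\varepsilon=\Bigl((c_i\varepsilon_i)_i,\ \sum_ic_i|\varepsilon_i|\Bigr).$$

**Proposition 5 (Bounded Curvature at Small Depth).** *There is an absolute constant $A_0\ge1$ such that the following holds whenever $m\ge A_0\ln(2k)$. For every admissible $\Phi$ on $D$, some $\varepsilon$ satisfies*

$$\|u\|_{p_\varepsilon+\tau e}^2\le A_0\,\mathcal E(\Phi)\,|u|_1^2\qquad\text{for all }u.$$

The proof is in Appendix A.4.

Inequality (1) alone would allow curvature of order $1/\tau$, so the proposition removes all of that growth. The reason is that (4) makes $-\partial_v\Phi$ approximately convex, and also makes it satisfy an approximate wave inequality in each plane $(z_i,v)$. A random horizontal step can then be replaced by a random vertical step. Horizontal steps all move toward the boundary, whereas vertical steps mostly cancel.

## 6. Related work

### 6.1 Convex proper losses

Fenchel–Young losses were developed by Blondel, Martins and Niculae [3]. Convexity in the prediction was characterized by Bauschke and Borwein [2] for Bregman divergences, by Reid and Williamson [4] for binary losses, and by Williamson, Vernet and Reid [5] for multiclass losses.

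The closest quantitative result is that of Painsky and Wornell [6]. They bound the divergence of every smooth convex proper binary loss by a multiple of the Kullback–Leibler divergence. Bounds of this kind, including (1), exclude orders below 1 but permit linear growth. Theorem 4 excludes almost the whole interval from 1 to 2.

### 6.2 Entropies and barriers on convex bodies

Harremoës [7] studies Bregman divergences on general convex bodies under sufficiency and monotonicity axioms. Our capacity appears there as the minimax regret. Inequality (1) is an analogue of the long-step Hessian estimate for barriers with negative curvature; see Güler [8] and Dahl, Tunçel and Vandenberghe [9].

The proof of Proposition 5 borrows three classical devices: d'Alembert's parallelogram rule, Lindeberg's replacement of one variable at a time, and decay of oscillation across scales.

## 7. Conclusion

Convexity in the prediction makes the quadratic risk exponent of conjugate learning optimal over general prior sets. Polytopes allow an improvement, and on the $\ell_1$ ball its price is $2^{(2-\beta)d}$ up to a factor $O(d)$.

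We do not prove that $\ln d/d$ is the best rate in Theorem 4. In particular, we leave open whether every fixed body admits some order below 2. The constants are not optimized, and the results concern what a risk value certifies rather than the running time of SGD.

## Appendix

### A.1 Proof of Lemma 1

Since $\ell_y-\ell_{y'}=\langle\nabla\Phi,y'-y\rangle$, each coordinate of $\nabla\Phi$ is a difference of convex functions. Hence $\nabla\Phi$ is locally Lipschitz. For $x\in U$ this gives

$$\ell_x(x')-\ell_x(x)=B_\Phi(x,x')=O(|x'-x|_1^2),$$

so $\ell_x$ is differentiable at $x$.

Given $y\in C$, write $x=sy+(1-s)y'$ with $y'\in C$ and $0<s<1$. Then $\ell_x=s\ell_y+(1-s)\ell_{y'}$. A sum of convex functions is differentiable only where both summands are. Thus every $\ell_y$ is differentiable on $U$, and therefore $C^1$. It follows that $\Phi\in C^2(U)$ and $\nabla\ell_y(x)=H(x)(x-y)$.

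For $u\in U-y$ and $0<t\le1$,

$$\frac{d}{dt}\frac{\Phi(y+tu)}t=\frac{\ell_y(y+tu)}{t^2}.$$

Integration shows that $\Phi(y+u)-\Phi(y+tu)/t$ is convex in $u$. Hence $tH(y+tu)\preceq H(y+u)$, which is (1).

Taylor's formula and (1) give (2):

$$B_\Phi(y,x)=\int_0^1(1-s)\|y-x\|_{x+s(y-x)}^2\,ds\le\|y-x\|_x^2.$$

In particular, $\Phi$ is bounded on $C$ and $\mathcal E$ is finite.

Suppose $x\pm u\in C$ and $|s|<1$. Applying (1) at $x$ and at $x+su$ gives

$$\frac{H(x)}{1+|s|}\preceq H(x+su)\preceq\frac{H(x)}{1-|s|}.$$

So $H$ is locally Lipschitz, and differentiating (1) at $s=0$ gives (4). Finally, let $Y$ be uniform on $\{x+u,x-u\}$. Then

$$\mathcal E\ge\frac12\int_{-1}^1(1-|s|)\|u\|_{x+su}^2\,ds\ge(2\ln2-1)\|u\|_x^2,$$

which implies (3). ∎

### A.2 Proof of Lemma 2

We may assume $\|u\|_x\ge\|e\|_x$. Label $\{a,b\}=\{e+u,e-u\}$ so that $\|a\|_x\le\|b\|_x$. The parallelogram law gives $\|a\|_x\le\sqrt2\|u\|_x$.

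Put $x'=x+b/2$ and $r=\sqrt{12\mathcal E}$. By (3), $\|b\|_{x'}\le r$. By (1), $\|a\|_{x'}\le2\|u\|_x$. Convexity of $\ell_{x+a}$ along $[x,x']$ gives

$$\|u\|_x^2-\|e\|_x^2=-a^\top H(x)b\le(b/2-a)^\top H(x')b\le\tfrac12r^2+2r\|u\|_x.$$

Thus $(\|u\|_x-r)^2\le\|e\|_x^2+\frac32r^2$. The claim follows because $(1+\sqrt{3/2})\sqrt{12}<8$. ∎

### A.3 Proof of Theorem 3

**Part 1 (upper bound).** Center $C$ at the origin and write its facet inequalities as $s_i(x)=1-\langle n_i,x\rangle\ge0$.

Let $\Phi_1=\sum_is_i\ln s_i$. Pairing opposite facets shows that $0\le\Phi_1\le N\ln2$. Its divergence is

$$\sum_i\Bigl(s_i(y)\ln\frac{s_i(y)}{s_i(x)}-s_i(y)+s_i(x)\Bigr).$$

Each term is nonnegative and convex in $x$. A term with $s_i(y)=0$ equals $s_i(x)\ge\delta(x)$. So $\Phi_1$ is admissible of order 1.

John's theorem provides a Euclidean norm with $|u|_C\le|u|\le\sqrt d\,|u|_C$. The function $\Phi_2(x)=|x|^2$ is admissible of order 2 and takes values in $[0,d]$.

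For $r=d/N$ we have $\delta^\beta\le r^{\beta-1}\delta+r^{\beta-2}\delta^2$. Therefore $r^{\beta-1}\Phi_1+r^{\beta-2}\Phi_2$ has order $\beta$ and capacity at most $2d^{\beta-1}N^{2-\beta}$. Its loss is strictly convex in the prediction.

**Part 2 (lower bound).** If $\mathcal E=0$, then $H=0$ by (3). Otherwise normalize $\mathcal E=1$.

Let $x\in U$ have $x_i=0$, and put $q=\|x\|_x$. Lemma 2, with $e=-x$ and $u=e_i$, gives $\|e_i\|_x\le q+8$. Choose a sign $\sigma$ such that $b=-\sigma e_i-x$ satisfies

$$\|b\|_x^2\le q^2+\|e_i\|_x^2\le(\sqrt2\,q+8)^2.$$

Put $a=\sigma e_i-x$ and $x'=x+a/4$. Then $\delta(x')=\frac34\delta(x)$ and $-x'=b/2+a/4$. By (1), $H(x')\preceq\frac43H(x)$. By (3), $\|a/4\|_{x'}\le\sqrt3$. Hence

$$\|x'\|_{x'}\le\sqrt{2/3}\,q+11/\sqrt3.$$

The fixed point of this recursion is less than 35.

Let $n$ be the largest integer in $[0,d-1]$ with $\delta_0=(4/3)^n\delta\le1$. Start from $(1-\delta_0)e_1$, where (1) and (3) give $q^2\le3/\delta_0$. Apply the step to the coordinates $2,\dots,n+1$. We reach a point $x$ of depth $\delta$ with

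$$\|x\|_x\le35+\sqrt{3(2/3)^n/\delta_0}=35+\sqrt{3\cdot2^{-n}/\delta}.$$

If $n<d-1$, then $\delta_0>3/4$ and this is at most 37. In either case,

$$\|x\|_x^2\le2450+12\cdot2^{-d}/\delta.$$

For $y=x/(1-\delta)$, inequality (2) gives $B_\Phi(y,x)\le4\delta^2\|x\|_x^2$, as claimed. Taking $\delta=2^{-d}$ gives the lower bound on $\Gamma_\beta(B_1^d)$. Part 1 with $N=2^d$ gives the upper bound. ∎

### A.4 Proof of Proposition 5

As before, normalize $\mathcal E=1$. The letter $A$ denotes absolute constants that may change from line to line and may depend on $R=1000$. By taking $A_0$ large, we may assume that $m$ exceeds any required absolute constant.

The function $G$ is 15-Lipschitz in $\ell_1$. Let $x$ be an interior point of height at most 1. For horizontal $u$ with $|u|_1\le1$, we have $x+e\pm u/15\in D$. Lemma 2 and the triangle inequality therefore give

$$\|u\|_x^2\le A\bigl(1+\|e\|_x^2\bigr)|u|_1^2\qquad\text{for all }u.\tag{6}$$

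So it suffices to bound the vertical curvature.

**Step 1 (a random vertex).** Independently in each block, draw $n$ uniformly from $\{m+1,\dots,2m\}$. Give the first $n$ entries of $\varepsilon$ in that block independent uniform signs, and set the others to zero.

Let $P_j$ be the vertex obtained by keeping only the first $j$ blocks of $\varepsilon$. Then $P_0=0$, and every $P_j$ has height at most $2/(R-1)$. On $J=[1/2,3]$, define

$$h_j(t)=\mathbb E\,\|e\|^2_{P_j+tR^{-j-1}e},$$

and put

$$M_j=1+\max_Jh_j,\qquad\omega_j=\max_Jh_j-\min_Jh_j,\qquad\bar h_j=\int_1^2h_j.$$

Steps 2–4 prove that, for $0\le j<k$ and $s\in J$,

$$|h_{j+1}(s)-\bar h_j|\le\tfrac14\omega_j+\eta_jM_j,\qquad\eta_j=A\bigl(R^{-j}+e^{-m/A}\bigr).\tag{7}$$

This implies

$$M_{j+1}+\omega_{j+1}\le(1+3\eta_j)(M_j+\omega_j).$$

By (3), $\|e\|^2_{(0,1)}\le3$, so (1) gives $M_0+\omega_0\le1+12R$. The hypothesis on $m$ bounds $\sum_j\eta_j$ by an absolute constant. Hence $h_k(1)\le A$. Some outcome then has $\|e\|^2_{p_\varepsilon+\tau e}\le A$, and (6) finishes the proof.

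**Step 2 (a wave inequality).** Fix $j<k$ and put $L=R^{-j-1}$. For $z\in\mathbb R^{I_{j+1}}$, define

$$\Psi(z,t)=L^{-2}\,\mathbb E\,\Phi\bigl(P_j+L(z,t)\bigr).$$

Then $\Psi_{tt}(0,t)=h_j(t)$, and $\Psi$ is admissible on

$$D'=\Bigl\{(z,t):\sum_i\bigl(|z_i|+14(|z_i|-1/m)_+\bigr)\le t\le\frac3{2L}\Bigr\}.$$

Put $\kappa=1/(16R)$ and consider the convex set

$$Q=\{(z,t):\max_i|z_i|\le1/m,\ \ |z|_1+\kappa\le t\le3\}\subset\operatorname{int}D'.$$

On $Q$ we have $|z|_1\le2$. Consequently $x+\frac\kappa{32}(x-(0,1))\in D'$ for every $x\in Q$. By (1), $\Psi_{tt}\le Ah_j(1)$ on $Q$. Averaging (6) now gives

$$D^2\Psi(x)[u,u]\le AM_j|u|_1^2\qquad(x\in Q).\tag{8}$$

Let $\rho=LAM_j$, with the constant of (8). Put $f=-\Psi_t$ and $a_\pm=e\pm e_i/15$. For $x\in Q$, the points $x+e/L$ and $x+a_\pm/L$ lie in $D'$. Since $e=(a_++a_-)/2$, inequalities (4) and (8) give, almost everywhere on $Q$,

$$D^2f[u,u]\ge-\rho|u|_1^2,\tag{9}$$

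$$D^2f[a_+,a_-]=-\tfrac12\bigl(D^3\Psi[a_-,a_+,a_+]+D^3\Psi[a_+,a_-,a_-]\bigr)\ge-2\rho.$$

The gradient of $f$ is Lipschitz on $Q$. By mollification and continuity, these inequalities may be integrated over any segment or parallelogram in $Q$. Whenever the four points below lie in $Q$, the second inequality gives

$$\frac12\sum_\pm f\Bigl(x\pm\frac{e_i}m\Bigr)\le\frac12\sum_\pm f\Bigl(x\pm\frac{15e}m\Bigr)+\frac{225\rho}{m^2}.\tag{10}$$

**Step 3 (replacing horizontal steps).** Fix $n\in\{m+1,\dots,2m\}$ and $s\in[1/4,4]$, and put $t_*=n/m+s/R$. For independent uniform signs $\sigma_i$ and $0\le l\le n$, define

$$Z=\frac1m\sum_{i\le n}\sigma_ie_i,\qquad W_l=\frac{15}m\sum_{i\le l}\sigma_i,\qquad Y_l=\Bigl(\frac1m\sum_{l<i\le n}\sigma_ie_i,\ t_*+W_l\Bigr).$$

Let $T$ be the first $l$ with $|W_l|>\kappa$, or $n$ if there is none. Assume $15/m\le\kappa$. Since $s/R\ge4\kappa$, every $Y_l$ with $l\le T$ lies in $Q$ and has height in $[1,3]$.

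The event $\{T>l\}$ does not depend on $\sigma_{l+1}$. On this event, condition on all other signs and apply (10) to compare $Y_l$ with $Y_{l+1}$. Summing over $l$ gives

$$\mathbb Ef(Z,t_*)\le\mathbb Ef(Y_T)+450\rho/m.$$

We have $Y_T=(0,t_*+W_T)$ unless $T<n$. Hoeffding's maximal inequality gives

$$\Pr(T<n)\le2\exp\Bigl(-\frac{\kappa^2}{2n(15/m)^2}\Bigr)\le2\exp\Bigl(-\frac{\kappa^2m}{900}\Bigr).$$

On that event, (8) bounds $|f(Y_T)-f(0,t_*+W_T)|$ by $AM_j$.

Optional stopping gives $\mathbb EW_T=0$ and $\mathbb EW_T^2\le450/m$. Since $f_t(0,\cdot)=-h_j$,

$$\mathbb Ef(0,t_*+W_T)-f(0,t_*)\le\omega_j\,\mathbb E|W_T|\le22\,\omega_j/\sqrt m.$$

In the other direction, (9) and the symmetry of $Z$ give $\mathbb Ef(Z,t_*)\ge f(0,t_*)-2\rho$. Altogether,

$$|\mathbb Ef(Z,t_*)-f(0,t_*)|\le\Delta:=\frac{22\,\omega_j}{\sqrt m}+A\bigl(L+e^{-m/A}\bigr)M_j.\tag{11}$$

**Step 4 (decay of oscillation).** Now average over $n$ as well. For $s\in[1/4,4]$, put

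$$\varphi(s)=-R\,\mathbb Ef(Z,n/m+s/R),\qquad\psi(s)=-R\,\mathbb Ef(0,n/m+s/R).$$

Then $\varphi'=h_{j+1}$ on $J$, and $|\varphi-\psi|\le R\Delta$ by (11). Also,

$$\psi'(s)=\frac1m\sum_{n=m+1}^{2m}h_j(n/m+s/R).$$

This is a Riemann sum for the integral of $h_j$ over $[1+s/R,\,2+s/R]$. By (9), $h_j(t)-\rho t$ is nonincreasing, so the total variation of $h_j$ on $J$ is at most $\omega_j+5\rho$. For $m\ge R$ we obtain

$$|\psi'(s)-\bar h_j|\le\frac{\omega_j+5\rho}m+\frac{4\omega_j}R\le\frac{5(\omega_j+\rho)}R.$$

By (9) again, $\varphi'(s)-\rho s$ is nonincreasing. For $s\in J$ this gives

$$4\bigl(\varphi(s+\tfrac14)-\varphi(s)\bigr)-\rho\ \le\ \varphi'(s)\ \le\ 4\bigl(\varphi(s)-\varphi(s-\tfrac14)\bigr)+\rho.$$

Replacing $\varphi$ by $\psi$ in the two differences yields

$$|h_{j+1}(s)-\bar h_j|\le\frac{5(\omega_j+\rho)}R+8R\Delta+\rho.$$

The coefficient of $\omega_j$ is $5/R+176R/\sqrt m$, which is at most $1/4$ for large $m$. The remaining terms are at most $\eta_jM_j$. This proves (7). ∎

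### A.5 Proof of Theorem 4

Take $m=\lceil A_0\ln(2d)\rceil$ and $k=\lfloor(d-1)/(2m)\rfloor$. For large $d$ we have $k\ge1$ and $m\le R^k$. Keep the notation of Section 5.2 and put $\lambda=3\tau$.

**Step 1 (the body).** Let $S=\sum_{l\ge0}\xi_l\lambda^l$, where the $\xi_l$ are independent and uniform on $\{-1,0,1\}$. Then $|S|\le2$. Define

$$g(s)=3\bigl(\mathbb E|s-S|-\mathbb E|S|\bigr),\qquad F(z)=\sum_ic_i\,g(z_i/c_i).$$

The function $g$ is even, convex and 3-Lipschitz. It vanishes at zero and tends to infinity. With $z'\in\mathbb R^{d-1-2mk}$, set

$$C_d=\{(z,z',v):F(z)+|z'|_1+|v-2|\le2\}.$$

This is a convex body symmetric about $(0,0,2)$. We work in the section $z'=0$, whose lower half is $\{F(z)\le v\le2\}$.

For $a\in\{-1,0,1\}$ and $|s|\le1/(2\lambda)$, conditioning on $\xi_0$ gives

$$g(a+\lambda s)=|a|+2a\lambda s+\tau g(s).\tag{12}$$

Indeed, write $S=\xi_0+\lambda S'$, so that $\lambda|s-S'|\le1$. In $\mathbb E|a+\lambda s-S|$, each value $\xi_0\ne a$ contributes $\frac13\bigl(|a-\xi_0|+\operatorname{sgn}(a-\xi_0)\lambda s\bigr)$. The value $\xi_0=a$ contributes $\tau\,\mathbb E|s-S|$. Subtracting the case $a=s=0$ gives (12).

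**Step 2 (copies of $D$ at every scale).** Define the affine bijections

$$T_\varepsilon(z,v)=p_\varepsilon+\tau\bigl(3z,\ 6\langle\varepsilon,z\rangle+v\bigr).$$

Their linear parts have $\ell_1$ operator norm at most $9\tau$. For a word $w=(\varepsilon^1,\dots,\varepsilon^r)$, put $T_w=T_{\varepsilon^1}\circ\dots\circ T_{\varepsilon^r}$. We claim that $T_w(D)\subset C_d$.

For words $\alpha$ over $\{-1,0,1\}$, define $g_\emptyset=g$ and

$$g_{\alpha a}(s)=\tau^{-1}\bigl(g_\alpha(a+\lambda s)-|a|-2a\lambda s\bigr).$$

By (12) and induction, $g_\alpha=g$ on $|s|\le1/(2\lambda)$. Since $g(\pm1)=1$, convexity gives $g_\alpha(s)\le|s|$ on $[-1,1]$.

If $|s|\le1/(4\lambda^2)$, then $|a+\lambda s|\le1/(2\lambda)$. On this larger interval, $g_{\alpha a}$ therefore has Lipschitz constant at most $3(3+2)=15$. Thus

$$g_\alpha(s)\le|s|+14(|s|-1)_+\qquad\text{for }|s|\le1/(4\lambda^2).\tag{13}$$

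Let $w_i$ be the word formed by the $i$-th coordinates of $w$, and write $(\tilde z,\tilde v)=T_w(z,v)$. The definitions give

$$\tilde v-F(\tilde z)=\tau^r\Bigl(v-\sum_ic_i\,g_{w_i}(z_i/c_i)\Bigr).\tag{14}$$

On $D$ we have $|z_i|/c_i\le2mR^k\le1/(4\lambda^2)$. By (13), the right side of (14) is nonnegative there.

Moreover, $D$ lies in the $\ell_1$ ball of radius 4, and each $T_\varepsilon$ maps that ball into the ball of radius $1/100$. So $\tilde v\le2$, and the claim follows.

**Step 3 (iteration).** Let $\Phi$ be admissible on $C_d$, and put $x_0=(0,1)\in D$. We choose $\varepsilon^1,\varepsilon^2,\dots$ successively.

After $r$ choices, forming a word $w$, the function $\Phi_r=\tau^{-2r}\Phi\circ T_w$ is admissible on $D$. Let

$$q_r=\max_{|u|_1\le1}D^2\Phi_r(x_0)[u,u].$$

Since $x_0\pm u/15\in D$ for $|u|_1\le1$, inequality (3) gives $q_0\le675\,\mathcal E(\Phi)$. Every $y\in D$ satisfies $|y-x_0|_1\le3$. By (2) and (5), the capacity of $\Phi_r$ on $D$ is therefore at most $9q_r$.

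Let $\varepsilon^{r+1}$ be the vector that Proposition 5 supplies for $\Phi_r$. Since $T_\varepsilon(x_0)=p_\varepsilon+\tau e$,

$$q_{r+1}\le9^2\cdot A_0\cdot9q_r=729A_0\,q_r.$$

Hence $q_r\le q_0\tau^{-r\eta}$, where

$$\eta=\frac{\ln(729A_0)}{(k+1)\ln R}\le\frac{A\ln d}d.$$

**Step 4 (the target).** The maps $T_\varepsilon$ are contractions, so the points $T_w(0)$ converge to a point $p$ with $|p|_1\le1/100$. By (14), $p$ lies on the graph of $F$. In particular, $p+e$ is interior.

Each coordinate $p_i/c_i$ belongs to the support of $S$. Since $g''$ is six times the law of $S$, the function $g$ is affine on no neighborhood of $p_i/c_i$. A segment of $C_d$ with midpoint $p$ would have to lie in the graph of $F(z)+|z'|_1$, with every summand affine along it. Such a segment is a single point, so $p$ is extreme.

For each $r$, we have $p=T_w(p')$ for some $p'$ with $|p'|_1\le1/100$. Then $x_0+2p'\in D$ and $T_w(x_0+p')=p+\tau^re$. Applying (1) to $\Phi_r$ gives $\|e\|^2_{p+\tau^re}\le2q_r$. By (2),

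$$B_\Phi(p,p+\tau^re)\le2q_0\,\tau^{r(2-\eta)}.$$

The function $t\mapsto B_\Phi(p,p+te)$ is nondecreasing, since its derivative is $t\|e\|^2_{p+te}$. Choosing $r$ with $\tau^{r+1}<t\le\tau^r$ proves the stated bound with $K_d=1350\,\tau^{-2}$.

Finally, concavity gives $\delta(p+te)\ge t\,\delta(p+e)$. Letting $t\to0$ excludes every order below $2-\eta$. ∎

## References

[1] B. Qi. Conjugate learning theory: uncovering the mechanisms of trainability and generalization in deep neural networks. arXiv:2602.16177, 2026.

[2] H. H. Bauschke and J. M. Borwein. Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, Elsevier, 2001.

[3] M. Blondel, A. F. T. Martins and V. Niculae. Learning with Fenchel–Young losses. *Journal of Machine Learning Research* 21, 2020.

[4] M. D. Reid and R. C. Williamson. Composite binary losses. *Journal of Machine Learning Research* 11, 2010.

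[5] R. C. Williamson, E. Vernet and M. D. Reid. Composite multiclass losses. *Journal of Machine Learning Research* 17, 2016.

[6] A. Painsky and G. W. Wornell. Bregman divergence bounds and universality properties of the logarithmic loss. *IEEE Transactions on Information Theory* 66(3), 2020.

[7] P. Harremoës. Entropy on spin factors. arXiv:1707.03222, 2017.

[8] O. Güler. Hyperbolic polynomials and interior point methods for convex programming. *Mathematics of Operations Research* 22(2), 1997.

[9] J. Dahl, L. Tunçel and L. Vandenberghe. New complexity bounds for primal–dual interior-point algorithms in conic optimization. arXiv:2509.10263, 2025.
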